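# Core Smoothing for Certifying 6-DoF Camera Motion from One Frame of an Unknown Scene

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving camera sees surfaces that are hidden in its current view. Certificates against camera motion have therefore relied on a model of the scene or an assumption about its shape, and usually on thousands of frames. We show that one RGB-D frame suffices. The *core* of a scene is the part that is visible from every point of a small ball. Any frame taken inside the ball determines the core exactly, so smoothing over random cores requires no further views. For an ideal sensor, this certifies all six degrees of freedom jointly in every static opaque scene, with the usual Gaussian radius up to a negligible term. We also prove converses. The core is the largest classifier input that one frame can predict at nearby poses. Core smoothing comes within a factor of 30 of every one-frame certifier whose radius shrinks no faster than the camera moves. Without depth, every uniformly stable score is nearly constant. Finally, for z-buffer cameras of finite resolution and field of view, we obtain a one-frame certificate whose only additional error is due to aliasing.

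## 1 INTRODUCTION

Perception models on robots and vehicles should not change their predictions when the camera shifts slightly. Randomized smoothing gives guarantees of this kind for additive noise (Lecuyer et al., 2019; Cohen et al., 2019) and for 2D transformations (Fischer et al., 2020; Li et al., 2021). In those settings the perturbed inputs can be generated from the input at hand. Camera translation is different because it uncovers new content.

Camera motion smoothing (CMS; Hu et al., 2022) obtains this content from a projection oracle that holds the entire point cloud, and draws 10,000 frames from it. Pixel-wise smoothing (PwS; Hu et al., 2024) reduces the count to between 3,100 and 6,500 for motion along one axis. Its variant PwS-OF chooses the poses from a one-frame point cloud, under a convexity assumption on the scene, but still needs the true frame at each pose. Hu et al. (2024) identify frames as the dominant cost, and list the prior and the convexity assumption as limitations. This leaves the question of how many frames, and how much knowledge of the scene, are really necessary.

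We show that one frame with depth, and no other knowledge, is enough. Warping the frame to random poses does not achieve this, since the holes in a warped frame reveal where it was taken. Our method instead erases every point that is hidden from *some* viewpoint near the virtual camera. This set seems to depend on unseen geometry. By convexity, however, any obstruction has a witness in the frame at hand. What remains is therefore the same for every nearby position of the real camera. Our contributions are as follows.

- We construct an exact one-frame projection oracle for arbitrary scenes, and derive a joint 6-DoF certificate from it (Lemma 4.2, Theorem 4.5).
- We extend the certificate to the z-buffer model of Hu et al. (2024). It needs a minimum distance to the scene and a bound on aliasing, but no restriction on occlusion (Theorem 4.8).
- We prove that the erased region is necessary (Theorem 5.2), that the method matches every stable one-frame method up to absolute constants (Theorem 5.4), and that stability is impossible without depth (Theorem 5.5).

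## 2 RELATED WORK

**Smoothing over Transformations.** Fischer et al. (2020) and Li et al. (2021) smooth over the parameters of a 2D transformation and absorb interpolation errors with pixel noise. Fischer et al. also apply a vignette, so that rotation does not bring in content from outside the image. The core can be viewed as a scene-dependent vignette for translation. Our smoothing inequality on the pose group is due to Bakry and Ledoux (1996).

**Certification against Camera Motion.** Besides CMS and PwS, ViewRS (Ruan et al., 2023) smooths over six viewpoint parameters using a radiance field fitted to many views. Abstract rendering (Li et al., 2025) bounds the images of a known Gaussian splat scene over a set of poses. Durand et al. (2026) verify from one image, assuming a planar scene without occlusion. We know of no earlier method that gives an exact smoothing certificate from one frame of an arbitrary scene.

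**Visibility and Invariance.** The region visible from all of a convex set is classical in computational geometry (Ghosh, 1991). Lemma 4.2 is an elementary property of that region, and we claim no novelty for its planar polygonal case. Wonka et al. (2000) shrink known occluders to deduce invisibility from a region using point samples. Soatto (2011) studies viewpoint invariants and the obstacle that occlusion poses to them. Theorem 5.2 identifies the common information of a family of views, in the spirit of Gács and Körner (1973). The use of the core for certification, its finite-resolution version and the converses are new to our knowledge.

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 Scenes, Poses and Frames

A *colored set* is a pair $V=(\mathbb P,c)$ with $\mathbb P\subset\mathbb R^3$ and $c:\mathbb P\to[0,1]^K$. It is a *scene* if $\mathbb P$ is closed. No regularity of shape or color is assumed. Subsets inherit their colors.

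A pose $\alpha=(\mathbf R,t_\alpha)\in SE(3)$ maps camera coordinates to world coordinates by $P\mapsto\mathbf RP+t_\alpha$. Fix a length $\kappa>0$ that weighs rotation against translation, and put
$$|\alpha|=\sqrt{|t_\alpha|^2+\kappa^2\theta^2},$$
where $\theta\in[0,\pi]$ is the rotation angle of $\mathbf R$. The distance between poses $\alpha$ and $\beta$ is $|\alpha^{-1}\beta|$.

**Definition 3.1 (Frame).** For $a\notin\mathbb P$, let $\operatorname{Vis}_a(V)$ consist of the points $P$ with $[a,P]\cap\mathbb P=\{P\}$. For $t_\alpha\notin\mathbb P$, the *frame* at $\alpha$ is
$$F(V,\alpha)=\alpha^{-1}\operatorname{Vis}_{t_\alpha}(V).$$
Its *clearance* is the distance from the camera to its nearest point, which equals $\operatorname{dist}(t_\alpha,\mathbb P)$.

A frame is thus an ideal panoramic RGB-D image in camera coordinates. It does not include the pose. Section 4.3 treats finite sensors.

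### 3.2 Threat Model and Certification Goal

A classifier $g$ maps one frame to a label in a finite set $\mathcal Y$. The certifier receives one frame $F$. The adversary chooses both the motion and everything that $F$ does not show. We want a radius $\rho$, computed from $F$ alone, such that
$$g(F(V,\alpha))=g(F)\quad\text{for every scene }V\text{ with }F(V,\mathrm{id})=F\text{ and every }|\alpha|<\rho.\tag{1}$$
Here and below, frames are only taken at centers outside the scene.

## 4 CORE SMOOTHING CERTIFICATION METHOD

### 4.1 Core Projection and the Smoothed Classifier

For a convex set $B$, write $[B,P]=\operatorname{conv}(B\cup\{P\})$. Let $B_r$ be the closed ball of radius $r$ about the origin.

**Definition 4.1 (Core).** Let $B$ be compact and convex, and let $V=(\mathbb P,c)$ be a colored set. If $B$ meets $\mathbb P$, then $\operatorname{Core}_B(V)$ is a special symbol $\bot$. Otherwise
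$$\operatorname{Core}_B(V)=\{P\in\mathbb P:\ [B,P]\cap\mathbb P=\{P\}\}.$$
We write $\mathcal C_r=\operatorname{Core}_{B_r}$ and call $r$ the *aperture*.

Note that $\operatorname{Core}_{\{a\}}=\operatorname{Vis}_a$.

**Lemma 4.2 (Exact one-frame projection).** *Let $V$ be a scene, and let $A\subseteq B$ be nonempty compact convex sets with $A\cap\mathbb P=\emptyset$. Then*
$$\operatorname{Core}_B(\operatorname{Core}_A(V))=\operatorname{Core}_B(V).$$
*In particular, if $|t_\xi|\le r$, then*
$$\mathcal C_r\big(\xi^{-1}F(V,\alpha)\big)=\mathcal C_r\big((\alpha\xi)^{-1}V\big).\tag{2}$$
*Both sides equal $\mathcal C_r(F(V,\alpha\xi))$ whenever that frame is defined.*

The left side of (2) uses one frame, while the right side uses the entire scene. The next lemma shows how to compute the core and what it omits. For $|P|>r$, define the *parallax* $\omega_r(P)=\arcsin(r/|P|)$. The *parallax map* of a frame assigns to each direction the parallax of the point seen there, or $0$ if there is none. All angles $\angle(P,Q)$ are measured at the origin.

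**Lemma 4.3 (Closed form of the core).** *For $P,Q\notin B_r$,*
$$Q\in[B_r,P]\iff\angle(P,Q)\le\omega_r(Q)-\omega_r(P).\tag{3}$$
*Let $F$ have clearance $z>r$. Let $\Gamma$ be the set of directions with no neighborhood on which the parallax map has Lipschitz constant less than $1$. Then every point erased by $\mathcal C_r$ lies within angle $\arcsin(r/z)$ of $\Gamma$.*

For piecewise smooth scenes, $\Gamma$ consists of occluding contours and surfaces seen almost edge-on. The core is the original image with a band around $\Gamma$ removed.

For the smoothing distribution, let $\xi$ be Brownian motion at time $\sigma^2$ on $SO(3)\times\mathbb R^3$, started at the identity, for the metric of Section 3.1. Its translation is $\mathcal N(0,\sigma^2I_3)$, and its rotation is an independent isotropic Gaussian rotation of scale $\sigma/\kappa$. Put
$$\tau=\Pr[|\xi|\ge r]\le\Pr[\chi_6^2\ge r^2/\sigma^2].$$

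**Definition 4.4 (Core-smoothed classifier).** For any base classifier $h$ on cores, let $g(F)=\arg\max_yq(y\mid F)$, where
$$q(y\mid F)=\Pr\big[\,|\xi|<r\ \text{ and }\ h(\mathcal C_r(\xi^{-1}F))=y\,\big].$$

For example, $h$ may be an ordinary network applied to the masked image. If $h$ is not measurable, $\Pr$ denotes inner probability.

### 4.2 CoS: Certification from One Frame with No Scene Prior

**Theorem 4.5 (One-frame certification).** *Let $h$ be any base classifier and $F$ any frame, and suppose that $q(y_A\mid F)\ge p_A$. Then $g(F(V,\alpha))=y_A$ for every scene $V$ with $F(V,\mathrm{id})=F$ and every $\alpha\in SE(3)$ with*
$$|\alpha|<\sigma\Big(\Phi^{-1}(p_A)-\Phi^{-1}\big(\tfrac{1+\tau}2\big)\Big).\tag{4}$$

As usual, $\Phi$ is the standard normal distribution function and $p_A$ can be a Monte Carlo confidence bound. For $r=5\sigma$ we have $\tau<3.42\cdot10^{-4}$, and (4) is within $5\cdot10^{-4}\sigma$ of the Gaussian radius $\sigma\Phi^{-1}(p_A)$. By (2), the probabilities $q$ are within $\tau$ of those obtained by smoothing $h\circ\mathcal C_r$ with access to the entire scene. The proofs of Lemmas 4.2 and 4.3 and of Theorem 4.5 are in Appendix B.

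### 4.3 CoS-Z: Certification from One z-Buffer Frame

We now take the camera of Hu et al. (2024). The scene is a finite point cloud, and each pixel of a pinhole camera records the position and color of its point of least depth. For focal lengths $f_x,f_y$, let $\gamma=(f_x^{-2}+f_y^{-2})^{1/2}$ be the pixel diameter.

In this model some restriction on colors is unavoidable. Put one point at the center of pixel $(i,j)$ at depth $1+i\delta$, and another just inside its right border at depth $1+(i+\frac12)\delta$. An arbitrarily short sideways move can bring each second point into the next pixel, where it wins the depth test. All columns but one then show unrecorded colors.

**Definition 4.6 (Aliasing level).** A cloud has *aliasing level* $\eta>0$ at a pose with center $t$ if, whenever $P$ falls in the pixel that records $Q$,
$$\|c(P)-c(Q)\|_\infty\le\eta\left(1+\frac r\gamma\left|\frac1{|Q-t|}-\frac1{|P-t|}\right|\right).\tag{5}$$

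The second term in parentheses measures, in pixels, how far a sideways move of length $r$ would separate $P$ from $Q$. Points that would separate by $1/\eta$ pixels may have arbitrary colors. If $c$ is $L$-Lipschitz and all points lie within range $z_1\ge r$, then (5) holds with $\eta=L\gamma z_1^2/r$, whatever the geometry.

The test (3) is sensitive to sampling, so we replace it with a continuous renderer. Fix unit directions $u_1,\dots,u_m$ for the virtual pixels, and put $\lambda=0.8\gamma/\eta$ and $c_0\equiv0$. For a finite colored set $W$ outside $B_{2r}$ and $0\le k\le K$, define
$$\varphi_u(P)=\omega_{2r}(P)-\angle(P,u),\qquad H_k(W,u)=\max\Big\{0,\ \max_{P\in W}\big[\varphi_u(P)+\lambda c_k(P)\big]\Big\}.$$
The rendered image $X(W)\in[0,1]^{K\times m}$ is
$$X(W)_{k,i}=\frac{H_k(W,u_i)-H_0(W,u_i)}{\lambda}.$$

By (3), a point of $\mathcal C_{2r}(W)$ in direction $u_i$ is the unique maximizer of $\varphi_{u_i}$. When $H_0(W,u_i)>0$, the value $X(W)_{k,i}$ lies between the $k$-th colors of the maximizers in $H_0$ and $H_k$. Both points maximize $\varphi_{u_i}$ up to $\lambda$. Thus $X$ is a softened image of the core.

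We assume that $\gamma\le0.01$ and that the clearance is at least $z_0\ge10r$. We also assume that the field of view contains all directions within angle $\lambda+4r/z_0+r/\kappa$ of each $u_i$.

**Lemma 4.7 (Projection error under arbitrary occlusion).** *Let $\hat F,\hat F'$ be z-buffer frames of one cloud at poses $\mathrm{id}$ and $\alpha$. Suppose the cloud has clearance at least $z_0$ and aliasing level $\eta$ at both poses. Then, for every pose $\beta$ at distance less than $r$ from both,*
$$\|X(\beta^{-1}\hat F)-X(\beta^{-1}\alpha\hat F')\|_\infty\le6\eta.$$

We absorb this error by pixel-wise smoothing. For a measurable $h:\mathbb R^{K\times m}\to\mathcal Y$ and independent noise $\nu\sim\mathcal N(0,\sigma_{\rm pix}^2I)$, let $\hat g(\hat F)$ maximize
$$\hat q(y\mid\hat F)=\Pr\big[\,|\xi|<r\ \text{ and }\ h(X(\xi^{-1}\hat F)+\nu)=y\,\big].$$

**Theorem 4.8 (One-frame certification at finite resolution).** *Let $\hat F,\hat F'$ be as in Lemma 4.7, and suppose that $\hat q(y_A\mid\hat F)\ge p_A$. Then $\hat g(\hat F')=y_A$ if*
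$$|\alpha|<\sigma\left(\Phi^{-1}(p_A)-\Phi^{-1}\big(\tfrac{1+\tau}2\big)-\frac{6\eta\sqrt{Km}}{\sigma_{\rm pix}}\right).$$

For Lipschitz colors, bounded range and fixed network input size $m$, the last term is $O(\gamma)$ uniformly over the geometry. It does not depend on how much the motion uncovers. The proofs are in Appendix C.

## 5 OPTIMALITY AND COMPARISON

This section answers three questions for the ideal sensor. Could a one-frame oracle erase less? Could a different method certify much larger radii? Could depth be omitted? The proofs are in Appendix D.

### 5.1 The Erased Region Is Necessary

**Definition 5.1 (One-frame oracle).** A map $T$ on frames has a *one-frame oracle of radius $r$* if there is a map $\mathcal O$ such that
$$T(F(V,\beta))=\mathcal O\big(F(V,\alpha),\alpha^{-1}\beta\big)$$
for all scenes $V$ and all poses with $|t_\alpha-t_\beta|\le r$.

The map $T$ may be any preprocessing, including inpainting or a learned feature extractor.

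**Theorem 5.2 (Sharp characterization).** *Every function of $\mathcal C_r(F)$ has a one-frame oracle of radius $r$. Conversely, suppose $T$ has a one-frame oracle of radius $r$. Then, on frames of clearance greater than $r$, $T(F)$ is a function of $\mathcal C_{r'}(F)$ for every $0<r'<r$.*

The proof repeatedly fills in the space that is hidden from one viewpoint. The filling cannot be seen from that viewpoint, but it hides more of the scene from the next one.

### 5.2 Core Smoothing Matches Every Stable Method

Call two frames *$\ell$-adjacent* if they are frames of a common scene at poses at most $\ell$ apart.

**Definition 5.3 (Stable certifier).** A classifier $g_0$ with a radius function $\rho_0$ is *stable* if, whenever $F,F'$ are $\ell$-adjacent and $\ell<\rho_0(F)$,
$$g_0(F')=g_0(F)\quad\text{and}\quad\rho_0(F')\ge\rho_0(F)-\ell.$$

The first condition is the goal (1). The second says that the radius shrinks no faster than the camera moves. Both hold for the margin certificate of any score that is Lipschitz in the pose, uniformly over scenes.

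**Theorem 5.4 (Universality).**

*(a) Let $s$ map frames into a metric space, and suppose its values on $5r$-adjacent frames are at most $\epsilon$ apart. Then there is a map $\tilde s$ on cores such that*
$$\operatorname{dist}\big(s(F),\ \tilde s(\mathcal C_r(\xi^{-1}F))\big)\le4\epsilon$$
*for every frame $F$ of clearance at least $4r$ and every $|\xi|<r$.*

*(b) Let $(g_0,\rho_0)$ be a stable certifier and let $\rho>0$. Put $r=\rho/20$ and $\sigma=r/5$. There is a base classifier $h$ with the following property. At every frame $F$ with $\rho_0(F)\ge\rho$ and clearance at least $\rho/5$, core smoothing predicts $g_0(F)$ and (4) certifies a radius greater than $\rho/30$.*

In (a), $s(F)$ may be a probability distribution, with total variation as the metric. So every smoothing distribution with a scene-independent stability bound is, up to $4\epsilon$, a randomized function of the core. The constants do not depend on the complexity of the scene. Pinhole images of any resolution that are computed from the frame are covered as well.

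### 5.3 Depth Cannot Be Omitted

**Theorem 5.5 (No stable score from color alone).** *Let $\ell,z_0>0$, and let $s$ map pinhole color images $\mathbb R^2\to[0,1]^K$ into a metric space. Suppose that a sideways translation of length $\ell$ changes $s$ by at most $\epsilon$ in every scene with depths in $[z_0,2z_0]$. Then any two values of $s$ are at most $2\epsilon$ apart.*

In particular, a score on color images that is Lipschitz in the pose, uniformly over these scenes, is constant.

### 5.4 Comparison with Existing Certifications

Table 1 counts the views that must come from a camera or a scene model. The counts for CMS and PwS are those reported by Hu et al. (2024). CoS still reprojects its single frame once per Monte Carlo sample.

**Table 1: Requirements of camera motion certificates.**

| Method | Knowledge of the scene | Frames | Input at prediction time |
|---|---|---|---|
| CMS | entire point cloud | 10,000 | many RGB frames |
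| ViewRS | fitted radiance field | one per sample | many RGB frames |
| PwS, PwS-L (one axis) | entire point cloud | 3,100–5,300 | one RGB frame |
| PwS-OF (one axis) | one-frame cloud, convexity | 5,800–6,500 | one RGB frame |
| Durand et al. (2026) | known plane, no occlusion | 1 | one RGB frame |
| **CoS (6-DoF)** | **none** | **1** | one ideal RGB-D frame |
| **CoS-Z (6-DoF)** | clearance, aliasing level | **1** | one z-buffer RGB-D frame |

For scale, an aperture of 15 mm allows certified radii above 10 mm. At a clearance of 1 m, Lemma 4.3 confines the erased points to within $0.86^\circ$ of $\Gamma$. This is about three pixels at the center of a 224-pixel image with a $60^\circ$ field of view.

## 6 CONCLUSION AND LIMITATIONS

Occlusion does not force a certifier to collect more frames or to model the scene. One frame determines the core at every nearby pose, and this is enough for 6-DoF smoothing. No larger input has this property.

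The results are theoretical, and we have not measured the accuracy of networks trained on cores. Unlike PwS, the method needs depth at prediction time. Scenes are static and opaque, with colors that do not depend on the viewpoint, and the sensor is noiseless. Theorem 4.8 assumes an aliasing bound that one frame cannot verify. Its factor $\sqrt{Km}$ calls for a sensor much finer than the network input. Finally, Theorem 5.4(b) compares only with stable certifiers, and we have not optimized the factor 30.

## References

- Bakry, D., Gentil, I., and Ledoux, M. (2015). On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa*. arXiv:1210.4650.
- Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123.
- Cohen, J., Rosenfeld, E., and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
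- Durand, J.-G., Kouvaros, P., Gariel, M., and Lomuscio, A. (2026). Lipschitz optimization for formal verification of homographies. arXiv:2605.23203.
- Fischer, M., Baader, M., and Vechev, M. (2020). Certified defense to image transformations via randomized smoothing. *NeurIPS*.
- Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory*, 2.
- Ghosh, S. K. (1991). Computing the visibility polygon from a convex set and related problems. *J. Algorithms*, 12(1):75–95.
- Hsu, E. P. (2002). *Stochastic Analysis on Manifolds*. AMS.
- Hu, H., Liu, Z., Li, L., Zhu, J., and Zhao, D. (2022). Robustness certification of visual perception models via camera motion smoothing. *CoRL*.
- Hu, H., Liu, Z., Li, L., Zhu, J., and Zhao, D. (2024). Pixel-wise smoothing for certified robustness against camera motion perturbations. *AISTATS*. arXiv:2309.13150.
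- Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., and Jana, S. (2019). Certified robustness to adversarial examples with differential privacy. *IEEE S&P*.
- Li, L., Weber, M., Xu, X., Rimanic, L., Kailkhura, B., Xie, T., Zhang, C., and Li, B. (2021). TSS: Transformation-specific smoothing for robustness certification. *CCS*.
- Li, Y., Ji, C., Zhong, X., Zhang, H., and Mitra, S. (2025). Abstract rendering: Computing all that is seen in Gaussian splat scenes. arXiv preprint.
- Ruan, S., Dong, Y., Su, H., Peng, J., Chen, N., and Wei, X. (2023). Improving viewpoint robustness for visual recognition via adversarial training. arXiv:2307.11528.
- Soatto, S. (2011). Steps towards a theory of visual information. arXiv:1110.2053.
- Wonka, P., Wimmer, M., and Schmalstieg, D. (2000). Visibility preprocessing with occluder fusion for urban walkthroughs. *Eurographics Workshop on Rendering*.

## A Preliminary Theorems

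Let $M$ be a complete connected Riemannian manifold of dimension $n$ with nonnegative Ricci curvature. Let $W_x$ be Brownian motion on $M$, with generator $\frac12\Delta$, started at $x$ and observed at time $\sigma^2$.

**Theorem A.1 (Bakry and Ledoux, 1996; Corollary 2.2 in Bakry et al., 2015).** *For every measurable $f:M\to[0,1]$ and all $x,x'\in M$,*
$$\mathbb Ef(W_{x'})\ge\Phi\big(\Phi^{-1}(\mathbb Ef(W_x))-d(x,x')/\sigma\big).$$

**Theorem A.2 (Radial comparison; Section 3.5 in Hsu, 2002).** *For $r>0$, $\Pr[d(x,W_x)\ge r]\le\Pr[\chi_n^2\ge r^2/\sigma^2]$.*

Our pose distance is the Riemannian distance of the product of $\mathbb R^3$ with a bi-invariant metric on $SO(3)$. This product has nonnegative curvature. Left multiplication in $SE(3)$ is an isometry of it, so $\alpha\xi$ has the law of $W_\alpha$. Hence
$$\mathbb Ef(\alpha\xi)\ge\Phi\big(\Phi^{-1}(\mathbb Ef(\xi))-|\alpha|/\sigma\big).\tag{6}$$
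For $r=5\sigma$, Theorem A.2 gives $\tau\le e^{-12.5}(1+12.5+12.5^2/2)<3.42\cdot10^{-4}$.

We also use an elementary fact. If $B$ is nonempty, compact and convex, and $P\notin B$, then
$$Q\in[B,P]\setminus\{P\}\ \Longrightarrow\ [B,Q]\subseteq[B,P]\ \text{ and }\ \operatorname{dist}(Q,B)<\operatorname{dist}(P,B).\tag{7}$$
Indeed, $Q=(1-\mu)b+\mu P$ with $b\in B$ and $0\le\mu<1$, and the distance to $B$ is a convex function.

## B Proofs for Certification with No Scene Prior (CoS)

### B.1 Proof of Lemma 4.2: Exact one-frame projection

For $Q\in\mathbb P$, the set $[A,Q]\cap\mathbb P$ is compact and nonempty. Let $Q^*$ be a point of it nearest to $A$. By (7), $[A,Q^*]$ contains no other scene point. Thus
$$\text{for every }Q\in\mathbb P\text{ there is }Q^*\in[A,Q]\cap\operatorname{Core}_A(V).\tag{8}$$

If some $Q\in\mathbb P$ lies in $B$, then $Q^*\in B$ by convexity, and both sides of the identity are $\bot$. Assume now that $B\cap\mathbb P=\emptyset$.

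A point of $\operatorname{Core}_B(V)$ lies in $\operatorname{Core}_A(V)$ because $A\subseteq B$. It remains unobstructed when other points are deleted, so it lies in $\operatorname{Core}_B(\operatorname{Core}_A(V))$.

Conversely, let $P\in\operatorname{Core}_A(V)\setminus\operatorname{Core}_B(V)$. Choose a scene point $Q\ne P$ in $[B,P]$. Then $Q^*\in[B,Q]\subseteq[B,P]$, and (7) gives
$$\operatorname{dist}(Q^*,B)\le\operatorname{dist}(Q,B)<\operatorname{dist}(P,B).$$
So $Q^*\ne P$, and $Q^*$ shows that $P\notin\operatorname{Core}_B(\operatorname{Core}_A(V))$.

For (2), apply the identity to the scene $(\alpha\xi)^{-1}V$ with $B=B_r$ and $A=\{a\}$, where $a=(\alpha\xi)^{-1}t_\alpha$. We have $|a|=|t_\xi|\le r$, and the part of this scene visible from $a$ is $\xi^{-1}F(V,\alpha)$. Taking $A=\{0\}$ gives the last assertion. ∎

### B.2 Proof of Lemma 4.3: Closed form of the core

The case $Q=P$ is trivial. Either side of (3) implies $|Q|\le|P|$, so assume this. Fix a closed half-plane that contains $Q$ and is bounded by the line through $0$ and $P$. For $b\in[0,r]$, let $a_b$ be the point of this half-plane with $|a_b|=b$ and $a_b\perp P-a_b$.

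The point of $[a_b,P]$ with norm $|Q|$ makes the angle
$$\arcsin(b/|Q|)-\arcsin(b/|P|)$$
with $P$. This angle is continuous and nondecreasing in $b$, and runs from $0$ to $\omega_r(Q)-\omega_r(P)$. So the inequality in (3) holds exactly when $Q$ lies on some $[a_b,P]$.

These segments lie in $[B_r,P]$. Conversely, let $Q\in[a,P]$ with $a\in B_r$. The line through $a$ and $P$ meets $B_r$ in a chord, which contains both $a$ and the point of the line nearest to the origin. Since $Q$ is outside the chord, it lies between that nearest point and $P$. The nearest point is some $a_b$, which proves (3).

Now let $P$ be erased. By (3), the frame contains $Q\ne P$ with
$$0<\angle(P,Q)\le\omega_r(Q)-\omega_r(P)\le\arcsin(r/z).$$
The angle is positive because a frame has at most one point in each direction. If the shortest arc between the two directions avoided $\Gamma$, then by compactness the parallax map would have Lipschitz constant less than $1$ along it. This contradicts the middle inequality. ∎

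### B.3 Proof of Theorem 4.5: One-frame certification

Fix $V$ and put $Y(\beta)=h(\mathcal C_r(\beta^{-1}V))$. By (2), for every $\alpha$,
$$q(y\mid F(V,\alpha))=\Pr[\,|\xi|<r,\ Y(\alpha\xi)=y\,].$$
Taking $\alpha=\mathrm{id}$, we obtain a Borel set $E$ of poses on which $Y=y_A$ and with $\Pr[\xi\in E]\ge p_A$. By (6) and (4),
$$p:=\Pr[\alpha\xi\in E]\ge\Phi\big(\Phi^{-1}(p_A)-|\alpha|/\sigma\big)>\tfrac{1+\tau}2.$$
Hence, for $y\ne y_A$,
$$q(y_A\mid F(V,\alpha))\ge p-\tau>1-p\ge q(y\mid F(V,\alpha)).\qquad∎$$

## C Proofs for Certification from One z-Buffer Frame (CoS-Z)

We first verify the claim after Definition 4.6. Two points in one pixel subtend an angle of at most $\gamma$ at $t$. Therefore
$$|P-Q|\le\gamma z_1+z_1^2\left|\frac1{|Q-t|}-\frac1{|P-t|}\right|,$$
and (5) follows with $\eta=L\gamma z_1^2/r$.

### C.1 Proof of Lemma 4.7: Projection error under arbitrary occlusion

Work in the coordinates of $\beta$, and put $W=\beta^{-1}\hat F$ and $W'=\beta^{-1}\alpha\hat F'$. Let $t$ be the center of the first camera, so that $|t|<r$. Fix $u=u_i$ and $0\le k\le K$, and write $\Psi=\varphi_u+\lambda c_k$. Given $P\in W'$ with $\Psi(P)>0$, we find $Q\in W$ with $\Psi(Q)\ge\Psi(P)-2.1\gamma$.

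*Step 1: $P$ falls in a pixel of the first camera.* Since $|P|\ge0.9z_0$,
$$\angle(P,u)<\lambda+\omega_{2r}(P)\le\lambda+2.3r/z_0.$$
Also $\angle(P-t,P)\le\arcsin(r/z_0)\le1.1r/z_0$, and the camera is rotated by less than $r/\kappa$. So $P$ lies in its field of view.

Let $Q\in W$ be the point recorded in the pixel of $P$, and put $D=|Q-t|\ge10r$. Let $P'$ be the point of $[t,P]$ with the same depth as $Q$ in that camera. Then $|P'-Q|\le\gamma D$.

*Step 2: from $Q$ to $P'$.* At a point of norm $s$, the function $\varphi_u$ has radial slope $2r/(s\sqrt{s^2-4r^2})$ and tangential slope at most $1/s$. Its local Lipschitz constant is therefore at most $(s^2-4r^2)^{-1/2}$. On $[Q,P']$ we have $s\ge D-\gamma D-r\ge0.89D$, and $2r\le0.2D$. Hence
$$|\varphi_u(Q)-\varphi_u(P')|\le\frac{\gamma}{\sqrt{0.89^2-0.2^2}}\le1.2\gamma.$$

*Step 3: from $P'$ to $P$.* Parametrize $[P',P]$ by the distance $\ell$ from $t$, so that $\ell\ge0.99D\ge9.9r$. Its line passes at distance $b\le r$ from the origin. Along the segment, the norm $s$ satisfies $ds/d\ell=\sqrt{s^2-b^2}/s$, so
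$$\frac{d\omega_{2r}}{d\ell}=-\frac{2r}{s^2}\sqrt{\frac{s^2-b^2}{s^2-4r^2}}\le-\frac{2r}{s^2}.$$
The direction from the origin turns at rate $b/s^2\le r/s^2$. Since $s\le\ell+r\le1.102\,\ell$, the function $\varphi_u$ decreases at rate at least $r/s^2\ge0.8r/\ell^2$. Integrating gives
$$\varphi_u(P')-\varphi_u(P)\ge0.8rJ,\qquad J:=\frac1{|P'-t|}-\frac1{|P-t|}\ge0.$$

*Step 4: colors.* The reciprocal ranges of $Q$ and $P'$ differ by at most $\gamma/(0.99D)\le\gamma/(9.9r)$. By (5) and $\lambda\eta=0.8\gamma$,
$$\lambda|c_k(P)-c_k(Q)|\le0.8\gamma\Big(1+\frac1{9.9}+\frac{rJ}\gamma\Big)\le0.9\gamma+0.8rJ.$$

Adding Steps 2–4 gives $\Psi(Q)\ge\Psi(P)-2.1\gamma$, because the terms in $J$ cancel. Thus $H_k(W,u)\ge H_k(W',u)-2.1\gamma$. This is trivial if $H_k(W',u)=0$. By symmetry, $|H_k(W,u)-H_k(W',u)|\le2.1\gamma$ for all $0\le k\le K$. Each entry of $X$ therefore changes by at most $4.2\gamma/\lambda=5.25\eta$. ∎

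### C.2 Proof of Theorem 4.8: One-frame certification at finite resolution

Put $e=6\eta\sqrt{Km}/\sigma_{\rm pix}$ and $G(p)=\Phi(\Phi^{-1}(p)-e)$. The function $G$ is increasing and convex, because $G'(p)=\exp(e\Phi^{-1}(p)-e^2/2)$. Define
$$f(\beta)=\begin{cases}\Pr_\nu[h(X(\beta^{-1}\hat F)+\nu)=y_A]&\text{if }|\beta|<r,\\0&\text{otherwise,}\end{cases}$$
$$\tilde f(\beta)=\begin{cases}\Pr_\nu[h(X(\beta^{-1}\alpha\hat F')+\nu)=y_A]&\text{if }|\alpha^{-1}\beta|<r,\\G(f(\beta))&\text{otherwise.}\end{cases}$$

Then $\tilde f\ge G\circ f$ everywhere. When $\beta$ is at distance less than $r$ from both poses, this follows from Lemma 4.7 and Theorem A.1 on $\mathbb R^{Km}$. Otherwise it follows from the definitions and $G(0)=0$. By Jensen's inequality and (6),
$$p:=\mathbb E\tilde f(\alpha\xi)\ge G(\mathbb Ef(\alpha\xi))\ge\Phi\big(\Phi^{-1}(p_A)-|\alpha|/\sigma-e\big)>\tfrac{1+\tau}2.$$
Finally, $\hat q(y_A\mid\hat F')\ge p-\tau>1-p\ge\hat q(y\mid\hat F')$ for $y\ne y_A$. ∎

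## D Proofs for Optimality

### D.1 Lemma D.1 and Proof: Filling the shadows

For a scene $V$ and $a\notin\mathbb P$, let $\operatorname{Fill}_a(V)$ have the point set
$$\{P:\ [a,P]\cap\mathbb P\ne\emptyset\}.$$
Points visible from $a$ in $V$ keep their colors, and all other points are black. The point set is closed, by compactness of segments and closedness of $\mathbb P$. The scenes $V$ and $\operatorname{Fill}_a(V)$ have the same frames at center $a$.

**Lemma D.1.** *Suppose $\Pi=\operatorname{conv}\{a_1,\dots,a_n\}$ is disjoint from the scene $V$. Put $V_0=V$ and $V_j=\operatorname{Fill}_{a_j}(V_{j-1})$. Then every $V_j$ is a scene disjoint from $\Pi$, and $V_n$ is determined by $\operatorname{Core}_\Pi(V)$.*

*Proof.* Let $\Pi_j=\operatorname{conv}\{a_1,\dots,a_j\}$, with $\Pi_0=\emptyset$ and $[\emptyset,P]=\{P\}$. Grouping the terms of a convex combination gives
$$[\Pi_j,P]=\bigcup_{P'\in[a_j,P]}[\Pi_{j-1},P'].\tag{9}$$
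By induction using (9), the point set of $V_j$ is
$$\mathbb P_j=\{P:\ [\Pi_j,P]\cap\mathbb P\ne\emptyset\}.$$
This set is disjoint from $\Pi$, since $P\in\Pi$ implies $[\Pi_j,P]\subseteq\Pi$. In particular, every filling step is defined.

Say that $P\in\mathbb P$ *survives $j$ steps* if it is visible from $a_i$ in $V_{i-1}$ for every $i\le j$. Survivors have their original colors in $V_j$, and all other points of $V_j$ are black. We claim that $P$ survives $j$ steps exactly when $[\Pi_j,P]\cap\mathbb P=\{P\}$.

This is trivial for $j=0$. For the inductive step, $P$ is visible from $a_j$ in $V_{j-1}$ exactly when
$$[\Pi_{j-1},P']\cap\mathbb P=\emptyset\quad\text{for all }P'\in[a_j,P]\setminus\{P\}.$$
None of these hulls contains $P$, since by (7) their points are strictly nearer to $\Pi$ than $P$ is. Together with the inductive hypothesis and (9), this proves the claim.

Thus $V_n$ has the original colors on $\operatorname{Core}_\Pi(V)$ and is black elsewhere. By (8) with $A=\Pi$, a hull $[\Pi,P]$ meets $\mathbb P$ exactly when it meets $\operatorname{Core}_\Pi(V)$. So the core also determines $\mathbb P_n$. ∎

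### D.2 Proof of Theorem 5.2: Sharp characterization

The first assertion is Lemma 4.2. For the converse, fix a polytope $\Pi$ with $B_{r'}\subseteq\Pi\subseteq B_r$ and vertices $a_1,\dots,a_n$. Let $F=F(V,\mathrm{id})$ have clearance greater than $r$, and form $V_0,\dots,V_n$ as in Lemma D.1.

The scenes $V_{j-1}$ and $V_j$ have the same frame at the pose $(\mathbf I,a_j)$, and $|a_j|\le r$. The oracle therefore gives $T(F(V_{j-1},\mathrm{id}))=T(F(V_j,\mathrm{id}))$. Hence $T(F)=T(F(V_n,\mathrm{id}))$, which depends only on $\operatorname{Core}_\Pi(V)$. Two applications of Lemma 4.2 give
$$\operatorname{Core}_\Pi(V)=\operatorname{Core}_\Pi(\mathcal C_{r'}(V))=\operatorname{Core}_\Pi(\mathcal C_{r'}(F)).\qquad∎$$

### D.3 Proof of Theorem 5.4: Universality

Fix a regular tetrahedron $\Pi$ with inscribed ball $B_r$. Its vertices $a_1,\dots,a_4$ have norm $3r$, and its edges have length $2\sqrt6\,r<5r$. Put $\alpha_j=(\mathbf I,a_j)$.

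Let $F$ have clearance at least $4r$, and let $|\xi|<r$. Choose a scene $V$ with $F(V,\xi^{-1})=F$. Every point of $\Pi$ is at distance less than $4r$ from the camera, so $\Pi$ is disjoint from $V$. With the scenes of Lemma D.1, put
$$F_0=F,\qquad F_j=F(V_{j-1},\alpha_j)=F(V_j,\alpha_j)\quad(1\le j\le4).$$

Both $F_{j-1}$ and $F_j$ are frames of $V_{j-1}$. Their poses are less than $4r$ apart for $j=1$, and less than $5r$ apart for $j>1$. So consecutive frames are $5r$-adjacent.

By (2), $C:=\mathcal C_r(\xi^{-1}F)=\mathcal C_r(V)$. By Lemma 4.2, $\operatorname{Core}_\Pi(V)=\operatorname{Core}_\Pi(C)$. Lemma D.1 then shows that $F_4=N(C)$ for a map $N$ that does not depend on $F$, $\xi$ or the choice of $V$. Extend $N$ arbitrarily to all other cores.

(a) Take $\tilde s=s\circ N$ and apply the triangle inequality along $F_0,\dots,F_4$.

(b) Take $h=g_0\circ N$. The four moves have total length less than $19r<\rho\le\rho_0(F)$. Applying Definition 5.3 to each move in turn gives $g_0(F_4)=g_0(F)$. This holds for every $|\xi|<r$, so $q(g_0(F)\mid F)=1-\tau$. Since $\tau<3.42\cdot10^{-4}$, the radius in (4) is
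$$\sigma\Big(\Phi^{-1}(1-\tau)-\Phi^{-1}\big(\tfrac{1+\tau}2\big)\Big)>3.38\,\sigma=0.0338\,\rho>\rho/30.\qquad∎$$

### D.4 Proof of Theorem 5.5: No stable score from color alone

We use a pleated surface that shows different pictures to two viewers, as in the classical *tabula scalata*. Place the cameras at $(0,0,0)$ and $(\ell,0,0)$. Describe a point $(P_x,P_y,P_z)$ with $P_z>0$ by its image coordinates
$$u=P_x/P_z,\qquad u'=(P_x-\ell)/P_z,\qquad v=P_y/P_z.$$
Its depth is $\ell/(u-u')$.

Put $w=\ell/(2z_0)$ and let $\Lambda$ be a translate of $w\mathbb Z$. Consider the union over $n\in\Lambda$ of the strips
$$\{n-w\le u\le n,\ u'=n-2w\}\quad\text{and}\quad\{u=n,\ n-2w\le u'\le n-w\}.$$
This set is closed, and its depths lie in $[z_0,2z_0]$.

The first camera sees exactly the points with $n-w<u\le n$ and $u'=n-2w$. The second sees exactly those with $u=n$ and $n-2w\le u'<n-w$. They share only the lines $u=n$, $u'=n-2w$. So a pair of images $(I,J)$ is realized by some coloring whenever
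$$I(n,\cdot)=J(n-2w,\cdot)\quad\text{for all }n\in\Lambda.$$

Given any images $I_0$ and $I_1$, choose $J$ to satisfy this condition with $I_0$ for $\Lambda=w\mathbb Z$, and with $I_1$ for $\Lambda=w/2+w\mathbb Z$. The two requirements involve disjoint columns of $J$, so both can be met. Then $s(I_0)$ and $s(I_1)$ are each within $\epsilon$ of $s(J)$. ∎
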